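\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dual}[1]{\langle #1 \rangle}
\newcommand{\nm}[1]{\lVert #1 \rVert}
\newcommand{\tnm}[1]{\lvert\kern-0.25ex\lvert\kern-0.25ex\lvert #1
  \rvert\kern-0.25ex\rvert\kern-0.25ex\rvert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\Vh}{\mathcal V_h}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\Uadh}{U_{\mathrm{ad}}^{h,\tau}}

\title{A short convergence proof for a Neumann boundary control problem
with boundary noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
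\maketitle

\begin{abstract}
This paper gives an elementary proof of the error estimate of Zhou and Li for a
box-constrained Neumann control problem, governed by a linear parabolic equation
with additive trace-class boundary noise on a convex polygon or polyhedron. The
proof combines one deterministic energy error estimate with a comparison of
costs. For their discretization and square integrable data, it gives the
mean-square $L^2$ rate $O(\tau^{1/4}+h^{1/2})$, with no loss in the exponents.
The filtration need not be the one generated by the noise.
\end{abstract}

\section{Introduction}
Fix a complete probability space $(\Omega,\mathcal F,\mathbb P)$ and a
right-continuous filtration $\mathbb F=\{\mathcal F_t\}_{t\geqslant0}$ such that
$\mathcal F_0$ contains the null sets. Let $\cO$ be a bounded convex polygon in
$\mathbb R^2$ or polyhedron in $\mathbb R^3$, and write $\Gamma:=\partial\cO$.
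The noise is the $Q$-Wiener process
\[
  W(t)=\sum_{n=0}^\infty\sqrt{\lambda_n}\,\beta_n(t)\phi_n .
\]
Here $\{\phi_n\}$ is an orthonormal basis of $L^2(\Gamma)$, the numbers
$\lambda_n>0$ are summable, and the $\beta_n$ are independent Brownian motions
with respect to $\mathbb F$. As usual, this means that $W$ is adapted and that
its increments after time $t$ are independent of $\mathcal F_t$. Given
$\nu,T>0$, real numbers $u_*<u^*$, and processes $y_d$ and $\sigma$, the problem
is
\begin{equation}\label{eq:model}
  \min_{u\in\Uad}\ \cJ(u):=
  \frac12\,\mathbb E\int_0^T\nm{y-y_d}_{L^2(\cO)}^2\dd t
  +\frac\nu2\,\mathbb E\int_0^T\nm{u}_{L^2(\Gamma)}^2\dd t,
\end{equation}
where $y$ is the mild solution of
\begin{equation}\label{eq:state}
  \begin{cases}
    \partial_ty-\Delta y+y=0 & \text{in }(0,T)\times\cO,\\
    \partial_{\boldsymbol n}y=u+\sigma\dot W & \text{on }(0,T)\times\Gamma,\\
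    y(0)=0 & \text{in }\cO,
  \end{cases}
\end{equation}
and $\Uad$ consists of the $\mathbb F$-progressively measurable
$L^2(\Gamma)$-valued processes with $u_*\leqslant u\leqslant u^*$ almost
everywhere.

A recurring difficulty in the numerical analysis of such problems is the time
regularity of the optimal control. For distributed controls and a Brownian
filtration, Prohl and Wang \cite{PW21,PW24} work with backward stochastic heat
equations, Malliavin calculus and Riccati equations. Benner, Stillfjord and
Trautwein \cite{BST} treat boundary control and boundary noise without control
constraints. They discretize the feedback law, under an assumption on the
accuracy with which the Riccati equation is solved.

The closest work is that of Zhou and Li \cite{ZL}, to whom problem
\eqref{eq:model} and the scheme studied below are due. They use linear finite
elements of size $h$ and implicit Euler steps of length $\tau$, and prove the
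rate $O(\tau^{1/4-\epsilon}+h^{1/2-\epsilon})$ when $\mathbb F$ is generated by
$W$. For other filtrations their bound contains two further projection errors,
for which no rate is given. Their argument has fifteen lemmas. It includes
separate error analyses for the stochastic convolution, the state and the adjoint
state, interpolation between spaces of operator-valued processes, and the
regularity theory of backward stochastic parabolic equations. We know of no
other proof of their theorem.

The proof given here rests on two observations.
\begin{enumerate}
\item The control and the noise enter \eqref{eq:state} through the same
deterministic kernel. One estimate of this kernel therefore controls both
discretization errors, and by duality it follows from a basic energy argument.
\item No time regularity of the optimal control is needed. On each time step,
replace an admissible control by its mean over the \emph{preceding} step. The
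result is adapted, and its discrete cost is larger by at most $O(\tau^{1/2})$.
Strong convexity turns this into an error $O(\tau^{1/4})$, which is the order to
be proved.
\end{enumerate}
The only result of stochastic analysis that is used is the It\^o isometry. There
are no conditional expectations, backward stochastic equations, fractional
Sobolev spaces or interpolation spaces. The conclusion is also somewhat stronger
than in \cite{ZL}: the $\epsilon$ disappears, the rate holds for general
$\mathbb F$, and $\sigma$ need only be square integrable.

The individual devices are known. The use of a deterministic backward equation
and of its discrete counterpart as dual problems is taken from \cite{ZL}. The
energy arguments are of the kind found in \cite{MV,Thomee}, with the Ritz
projection used as in Wheeler \cite{Wheeler}. Obtaining half an order in time
from the energy bound alone is familiar for gradient flows; see \cite{NSV}.
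Reducing a stochastic error to a time-integrated deterministic one is standard;
see Yan \cite{Yan} and Kruse \cite{Kruse}. Averaging over the preceding step is a
classical tool in the construction of the It\^o integral
\cite[Chapter~6]{Steele}, and the final comparison is the perturbation argument
under quadratic growth of Bonnans and Shapiro \cite[Section~4.4]{BoSh}. All that
is needed from these sources is proved below.

Section~\ref{sec:pre} fixes notation and lists the textbook facts that are
assumed. Section~\ref{sec:discrete} describes the scheme and states the theorem,
Section~\ref{sec:proofs} contains its proof, and Section~\ref{sec:conclusion}
comments on the scope of the method.

\section{Preliminaries}\label{sec:pre}
\noindent{\bf Conventions.}
The norms of $L^2(\cO)$, $H^1(\cO)$ and $L^2(\Gamma)$ are $\nm\cdot_0$,
$\nm\cdot_1$ and $\nm\cdot_\Gamma$. The corresponding inner products are
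$\dual{\cdot,\cdot}_\cO$, $a(v,w):=\int_\cO(\nabla v\cdot\nabla w+vw)$ and
$\dual{\cdot,\cdot}_\Gamma$. The dual of $H^1(\cO)$ is $\dot H^{-1}$, with norm
$\nm\cdot_{-1}$ and pairing $\dual{\cdot,\cdot}$. Put
\[
  \cH:=L^2(0,T;L^2(\cO)),\qquad \cU:=L^2(0,T;L^2(\Gamma)).
\]
The norm of $L^2(\Omega;X)$ is $\tnm\cdot_X$, and the inner product of
$L^2(\Omega;\cH)$ is $[\cdot,\cdot]$. A subscript $\mathbb F$ indicates
progressive measurability. With $Q\phi_n=\lambda_n\phi_n$, let $\mathcal L_2^0$
be the space of Hilbert--Schmidt operators from $Q^{1/2}L^2(\Gamma)$ to
$L^2(\Gamma)$, so that
$\nm{\Phi}_{\mathcal L_2^0}^2=\sum_n\lambda_n\nm{\Phi\phi_n}_\Gamma^2$.
Throughout, the data satisfy
\begin{equation}\label{eq:data}
  y_d\in L^2_{\mathbb F}(\Omega;\cH),\qquad
  \sigma\in L^2_{\mathbb F}(\Omega;L^2(0,T;\mathcal L_2^0)).
\end{equation}

\medskip\noindent{\bf Classical facts.}
Let $A$ be the operator $\Delta-I$ with the homogeneous Neumann condition, that
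is, $\dual{-Av,w}_\cO=a(v,w)$ for $v\in D(A)$ and $w\in H^1(\cO)$. Let
$\{\varphi_n\}$ be an orthonormal basis of $L^2(\cO)$ with
$-A\varphi_n=\mu_n\varphi_n$, $\mu_n\geqslant1$. Let $\mathcal K_h$ be a
conforming, shape regular simplicial mesh of $\cO$ with largest diameter $h$, and
let $\Vh$ be the space of continuous piecewise linear functions on it. The
notation $x\lesssim y$ means $x\leqslant Cy$ with $C$ depending only on $\cO$,
$T$ and the shape regularity of $\mathcal K_h$.

We use the trace inequality \cite[Theorem~1.6.6]{BrSc}
\begin{equation}\label{eq:trace}
  \nm v_\Gamma^2\lesssim\nm v_0\nm v_1\qquad\forall v\in H^1(\cO),
\end{equation}
and the usual error bound for the $a$-orthogonal (Ritz) projection $\Pi_h$ onto
$\Vh$,
\begin{equation}\label{eq:ritz}
  \nm{v-\Pi_hv}_0\lesssim h^2\nm{Av}_0\qquad\forall v\in D(A).
\end{equation}
To recall the proof of \eqref{eq:ritz}, put $\rho:=v-\Pi_hv$. Nodal interpolation
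\cite[Section~4.4]{BrSc} and $H^2$-regularity on convex domains
\cite[Theorem~3.2.1.3]{Grisvard} give
$\nm\rho_1\lesssim h\nm v_{H^2(\cO)}\lesssim h\nm{Av}_0$. The same bound applies
to $z:=-A^{-1}\rho$, whence
$\nm\rho_0^2=a(\rho,z-\Pi_hz)\lesssim h^2\nm{Av}_0\nm\rho_0$.

\medskip\noindent{\bf Kernels.}
By a kernel we mean a deterministic, strongly measurable family of bounded
operators $E(t,s):L^2(\Gamma)\to L^2(\cO)$, $0\leqslant s,t<T$, that vanishes for
$s\geqslant t$. Its size is measured by
\[
  N(E):=\sup\big\{\nm{E(\cdot,s)v}_\cH \bigm| 0\leqslant s<T,\
  \nm v_\Gamma\leqslant1\big\}.
\]
Suppose that $N(E)<\infty$ and $u\in\cU$. Apply the Cauchy--Schwarz inequality,
or the It\^o isometry, for fixed $t$, and then exchange the order of integration.
This gives
\begin{align}
  \int_0^T\Big\lVert\int_0^tE(t,s)u(s)\dd s\Big\rVert_0^2\dd t
  &\leqslant T\int_0^T\nm{E(\cdot,s)u(s)}_\cH^2\dd s
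  \leqslant T\,N(E)^2\nm u_\cU^2,\label{eq:ker-det}\\
  \mathbb E\int_0^T\Big\lVert\int_0^tE(t,s)\sigma(s)\dd W(s)\Big\rVert_0^2\dd t
  &=\mathbb E\int_0^T\sum_n\lambda_n\nm{E(\cdot,s)\sigma(s)\phi_n}_\cH^2\dd s
  \notag\\
  &\leqslant N(E)^2\tnm{\sigma}_{L^2(0,T;\mathcal L_2^0)}^2.\label{eq:ker-sto}
\end{align}
The finiteness of the right-hand sides also shows that the inner integrals on the
left exist in $L^2(\cO)$ for almost every $t$.

\medskip\noindent{\bf Definitions of $S_0$ and $G$.}
Define the bounded operator $\cR:L^2(\Gamma)\to\dot H^{-1}$ by
$\dual{\cR v,w}:=\dual{v,w}_\Gamma$. For $f\in\dot H^{-1}$ and $t>0$ we have
$e^{tA}f=\sum_ne^{-\mu_nt}\dual{f,\varphi_n}\varphi_n\in L^2(\cO)$, and
\[
  \int_0^\infty\nm{e^{tA}f}_0^2\dd t
  =\sum_n\frac{\dual{f,\varphi_n}^2}{2\mu_n}=\frac12\nm f_{-1}^2 .
\]
Hence the kernel $K(t,s):=e^{(t-s)A}\cR$, $s<t$, satisfies $N(K)\lesssim1$. The
mild solution of \eqref{eq:state} is $y=S_0\cR u+G$, where
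\begin{equation}\label{eq:mild}
  (S_0\cR u)(t):=\int_0^tK(t,s)u(s)\dd s,\qquad
  G(t):=\int_0^tK(t,s)\sigma(s)\dd W(s).
\end{equation}
By \eqref{eq:ker-det} and \eqref{eq:ker-sto},
\begin{equation}\label{eq:bounded}
  \nm{S_0\cR u}_\cH\lesssim\nm u_\cU,\qquad
  \tnm G_\cH\lesssim\tnm\sigma_{L^2(0,T;\mathcal L_2^0)}.
\end{equation}
The cost in \eqref{eq:model} can now be written as
\[
  \cJ(u)=\frac12\tnm{r(u)}_\cH^2+\frac\nu2\tnm u_\cU^2,
  \qquad r(u):=S_0\cR u+G-y_d .
\]
It is continuous and strongly convex on $L^2(\Omega;\cU)$, so it has a unique
minimizer $\bar u$ in the nonempty closed convex set $\Uad$.

\section{Discrete stochastic optimal control problem}\label{sec:discrete}
For an integer $J\geqslant1$ put $\tau:=T/J$, $t_j:=j\tau$ and
$I_j:=[t_j,t_{j+1})$. The operators $A_h:\Vh\to\Vh$ and $Q_h:\dot H^{-1}\to\Vh$
are determined by
\[
  \dual{A_hv_h,\chi}_\cO=-a(v_h,\chi),\qquad
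  \dual{Q_hf,\chi}_\cO=\dual{f,\chi}\qquad\forall\chi\in\Vh .
\]
As in \cite{ZL}, both $S_0^{h,\tau}\cR u$ and $G_{h,\tau}$ are step functions
whose value on $I_j$ is the $j$-th iterate of
\[
  Y_0=0,\qquad Y_{j+1}-Y_j=\tau A_hY_{j+1}+F_j,\quad0\leqslant j<J.
\]
For the former $F_j=\int_{I_j}Q_h\cR u(s)\dd s$, and for the latter
$F_j=\int_{I_j}Q_h\cR\sigma(s)\dd W(s)$. With $M:=(I-\tau A_h)^{-1}$ the
recursion gives $Y_j=\sum_{k<j}M^{j-k}F_k$. Therefore
\begin{equation}\label{eq:mild-h}
  (S_0^{h,\tau}\cR u)(t)=\int_0^tK_{h,\tau}(t,s)u(s)\dd s,\qquad
  G_{h,\tau}(t)=\int_0^tK_{h,\tau}(t,s)\sigma(s)\dd W(s),
\end{equation}
where, for $t\in I_j$ and $s\in I_k$,
\[
  K_{h,\tau}(t,s):=
  \begin{cases}
    M^{j-k}Q_h\cR&\text{if }k<j,\\
    0&\text{if }k\geqslant j.
  \end{cases}
\]
The discrete cost is defined for \emph{every} $u\in\Uad$ by
\[
  \cJ_{h,\tau}(u):=\frac12\tnm{r_{h,\tau}(u)}_\cH^2+\frac\nu2\tnm u_\cU^2,
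  \qquad r_{h,\tau}(u):=S_0^{h,\tau}\cR u+G_{h,\tau}-y_d .
\]
The discrete problem is
\begin{equation}\label{eq:discrete}
  \min_{U\in\Uadh}\cJ_{h,\tau}(U),\qquad
  \Uadh:=\{U\in\Uad\mid U\text{ is constant in time on each }I_j\}.
\end{equation}
It has a unique solution $\bar U$, for the same reason as \eqref{eq:model}.

\begin{theorem}\label{thm:main}
  Let $y_d$ and $\sigma$ satisfy \eqref{eq:data}, and let $\bar u$ and $\bar U$
  solve \eqref{eq:model} and \eqref{eq:discrete}. Then, whether or not
  $\mathbb F$ is generated by $W$,
  \begin{equation}\label{eq:main}
    \tnm{\bar u-\bar U}_\cU+\tnm{S_0\cR\bar u-S_0^{h,\tau}\cR\bar U}_\cH
    \leqslant C\big(\tau^{1/4}+h^{1/2}\big).
  \end{equation}
  The constant $C$ depends only on $u_*$, $u^*$, $\nu$, $\cO$, $T$, the norms of
  $y_d$ and $\sigma$ in \eqref{eq:data}, and the shape regularity of
  $\mathcal K_h$.
\end{theorem}

\begin{remark}
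  The main theorem of \cite[Section~3]{ZL} assumes in addition that
  $\sigma\in L^\infty(0,T;L^2(\Omega;\mathcal L_2^0))$ and that $\mathcal K_h$ is
  quasi-uniform. For the natural filtration it bounds the left-hand side of
  \eqref{eq:main} by $C(\tau^{1/4-\epsilon}+h^{1/2-\epsilon})$. For a general
  filtration it adds to this bound two nonnegative terms, the temporal projection
  errors of $\bar u$ and of the adapted adjoint state. Since $\tau\leqslant T$
  and $h\leqslant\operatorname{diam}\cO$, Theorem~\ref{thm:main} implies both
  assertions.
\end{remark}

\section{Proofs}\label{sec:proofs}
In this section we abbreviate $\eta:=\tau^{1/4}+h^{1/2}$. Note that
$\eta\lesssim1$.

\subsection{Preliminary estimates}\label{sec:energy}
This subsection is deterministic. Given $g\in\cH$, put
\[
  p(s):=\int_s^Te^{(t-s)A}g(t)\dd t,\qquad 0\leqslant s\leqslant T,
\]
and define $P_0,\dots,P_J\in\Vh$ by $P_J=0$ and
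\begin{equation}\label{eq:P}
  \dual{P_j-P_{j+1},\chi}_\cO+\tau a(P_j,\chi)
  =\int_{I_j}\dual{g(t),\chi}_\cO\dd t
  \qquad\forall\chi\in\Vh,\quad0\leqslant j<J.
\end{equation}

\begin{lemma}\label{lem:stab}
  For $0\leqslant s\leqslant T$ and $0\leqslant k\leqslant J$,
  \begin{align}
    \nm{p(s)}_1^2+\int_s^T\big(\nm{p'}_0^2+\nm{Ap}_0^2\big)\dd t
    &\leqslant\nm g_\cH^2,\label{eq:stab}\\
    \nm{P_k}_1^2+\sum_{j=k}^{J-1}
    \big(\tau^{-1}\nm{P_j-P_{j+1}}_0^2+\nm{P_j-P_{j+1}}_1^2\big)
    &\leqslant\nm g_\cH^2.\label{eq:stab-h}
  \end{align}
\end{lemma}
\begin{proof}
  The coefficients of $p$ and $g$ in the basis $\{\varphi_n\}$ satisfy
  $-p_n'+\mu_np_n=g_n$ and $p_n(T)=0$. Square this equation, integrate over
  $(s,T)$ and sum over $n$ to obtain \eqref{eq:stab}.

  Next, put $\delta_j:=P_j-P_{j+1}$ and take $\chi=2\delta_j/\tau$ in
  \eqref{eq:P}. This gives
  \[
    \frac2\tau\nm{\delta_j}_0^2+\nm{P_j}_1^2-\nm{P_{j+1}}_1^2+\nm{\delta_j}_1^2
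    =\frac2\tau\int_{I_j}\dual{g,\delta_j}_\cO\dd t
    \leqslant\int_{I_j}\nm g_0^2\dd t+\frac1\tau\nm{\delta_j}_0^2 .
  \]
  Summation over $j\geqslant k$ yields \eqref{eq:stab-h}.
\end{proof}

\begin{lemma}\label{lem:trace}
  For $0\leqslant k<J$ and $s\in I_k$,
  \[
    \nm{p(s)-P_{k+1}}_\Gamma\lesssim\eta\nm g_\cH .
  \]
\end{lemma}
\begin{proof}
  Set
  \[
    e_j:=p(t_j)-P_j,\qquad m_j:=\frac1\tau\int_{I_j}p(t)\dd t,\qquad
    \rho_j:=p(t_j)-\Pi_hm_j .
  \]
  Integrate $-p'-Ap=g$ over $I_j$, test with $\chi\in\Vh$ and subtract
  \eqref{eq:P}. By the definition of $\Pi_h$, the result is
  \[
    \dual{e_j-e_{j+1},\chi}_\cO+\tau a(\Pi_hm_j-P_j,\chi)=0 .
  \]
  For $\chi=\Pi_hm_j-P_j=e_j-\rho_j$ the second term is nonnegative, so
  \begin{equation}\label{eq:step}
    \tfrac12\nm{e_j}_0^2-\tfrac12\nm{e_{j+1}}_0^2
    \leqslant\dual{e_j-e_{j+1},e_j}_\cO
    \leqslant\dual{e_j-e_{j+1},\rho_j}_\cO .
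  \end{equation}
  For $t,t'\in[t_j,t_{j+1}]$ we have
  \begin{equation}\label{eq:osc}
    \nm{p(t)-p(t')}_0^2\leqslant\tau\int_{I_j}\nm{p'}_0^2 .
  \end{equation}
  Splitting $\rho_j=(p(t_j)-m_j)+(m_j-\Pi_hm_j)$ and using \eqref{eq:osc} and
  \eqref{eq:ritz}, we find
  \[
    \nm{\rho_j}_0^2\lesssim\tau\int_{I_j}\nm{p'}_0^2
    +\frac{h^4}\tau\int_{I_j}\nm{Ap}_0^2 .
  \]
  By the last two displays and Lemma~\ref{lem:stab},
  \[
    \sum_{j=0}^{J-1}\nm{e_j-e_{j+1}}_0^2\leqslant4\tau\nm g_\cH^2,\qquad
    \sum_{j=0}^{J-1}\nm{\rho_j}_0^2\lesssim
    \Big(\tau+\frac{h^4}\tau\Big)\nm g_\cH^2 .
  \]
  Now sum \eqref{eq:step} over $k<j<J$. Since $e_J=0$, the Cauchy--Schwarz
  inequality gives $\nm{e_{k+1}}_0^2\lesssim(\tau+h^2)\nm g_\cH^2$. Together with
  \eqref{eq:osc} and \eqref{eq:stab}, this shows that
  \[
    \nm{p(s)-P_{k+1}}_0\lesssim(\tau^{1/2}+h)\nm g_\cH .
  \]
  Lemma~\ref{lem:stab} also gives $\nm{p(s)-P_{k+1}}_1\leqslant2\nm g_\cH$.
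  Inserting these two bounds into \eqref{eq:trace} proves the lemma.
\end{proof}

\subsection{Convergence of $G_{h,\tau}$ and $S_0^{h,\tau}$}
The traces of $p$ and $P$ are dual to the two kernels. Precisely, for $g\in\cH$,
$v\in L^2(\Gamma)$ and $s\in I_k$,
\begin{equation}\label{eq:dual}
  \big(K(\cdot,s)v,g\big)_\cH=\dual{v,p(s)}_\Gamma,\qquad
  \big(K_{h,\tau}(\cdot,s)v,g\big)_\cH=\dual{v,P_{k+1}}_\Gamma .
\end{equation}
Indeed, both sides of the first identity equal
$\sum_n\dual{\cR v,\varphi_n}p_n(s)$, because the eigenfunction expansion of
$p(s)$ converges in $H^1(\cO)$. For the second, \eqref{eq:P} reads
$P_j=M(P_{j+1}+\int_{I_j}Q_hg\dd t)$, and hence
$P_{k+1}=\sum_{k<j<J}M^{j-k}\int_{I_j}Q_hg\dd t$. As $M$ is symmetric,
\[
  \big(K_{h,\tau}(\cdot,s)v,g\big)_\cH
  =\sum_{k<j<J}\int_{I_j}\dual{M^{j-k}Q_h\cR v,\,Q_hg}_\cO\dd t
  =\dual{Q_h\cR v,P_{k+1}}_\cO=\dual{v,P_{k+1}}_\Gamma .
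\]

\begin{lemma}\label{lem:conv}
  For every $u\in\cU$ and every $\sigma$ as in \eqref{eq:data},
  \[
    \nm{(S_0-S_0^{h,\tau})\cR u}_\cH\lesssim\eta\nm u_\cU,\qquad
    \tnm{G-G_{h,\tau}}_\cH\lesssim\eta\,\tnm\sigma_{L^2(0,T;\mathcal L_2^0)}.
  \]
\end{lemma}
\begin{proof}
  By \eqref{eq:dual} and Lemma~\ref{lem:trace},
  \[
    \big((K-K_{h,\tau})(\cdot,s)v,g\big)_\cH=\dual{v,p(s)-P_{k+1}}_\Gamma
    \lesssim\eta\nm v_\Gamma\nm g_\cH .
  \]
  Since $g$ is arbitrary, $N(K-K_{h,\tau})\lesssim\eta$. In view of
  \eqref{eq:mild} and \eqref{eq:mild-h}, the two claims are \eqref{eq:ker-det}
  and \eqref{eq:ker-sto} with $E=K-K_{h,\tau}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $c$ be the point of $[u_*,u^*]$ closest to $0$, regarded as a constant
function on $\Gamma$. For $u\in\Uad$ define the delayed average $D_\tau u$ by
\[
  D_\tau u:=w_j\ \text{ on }I_j,\qquad\text{where}\quad
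  w_0:=c,\quad w_{j+1}:=\frac1\tau\int_{I_j}u(t)\dd t,\quad0\leqslant j<J.
\]

\begin{lemma}\label{lem:delay}
  If $u\in\Uad$, then $D_\tau u\in\Uadh$ and, almost surely,
  \[
    \nm{D_\tau u}_\cU\leqslant\nm u_\cU,\qquad
    \nm{S_0^{h,\tau}\cR(D_\tau u-u)}_\cH\lesssim\tau^{1/2}\nm u_\cU .
  \]
\end{lemma}
\begin{proof}
  Each $w_j$ takes values in $[u_*,u^*]$, and it is
  $\mathcal F_{t_j}$-measurable because $u$ is progressively measurable. Thus
  $D_\tau u\in\Uadh$.

  The rest of the argument is pathwise. Jensen's inequality gives
  $\tau\nm{w_j}_\Gamma^2\leqslant\int_{I_{j-1}}\nm u_\Gamma^2$ for
  $1\leqslant j<J$, and $|c|\leqslant|u|$ gives
  $\tau\nm{w_0}_\Gamma^2\leqslant\int_{I_{J-1}}\nm u_\Gamma^2$. The sum of these
  inequalities is the first claim.

  For the second, let $g\in\cH$ be arbitrary and let $P$ be given by
  \eqref{eq:P}. Use \eqref{eq:mild-h} and \eqref{eq:dual}, and then sum by parts
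  with $P_J=0$:
  \begin{align*}
    \big(S_0^{h,\tau}\cR(D_\tau u-u),g\big)_\cH
    &=\tau\sum_{j=0}^{J-1}\dual{w_j-w_{j+1},P_{j+1}}_\Gamma\\
    &=\tau\dual{w_0,P_1}_\Gamma
      +\tau\sum_{j=1}^{J-1}\dual{w_j,P_{j+1}-P_j}_\Gamma\\
    &\lesssim\tau^{1/2}\nm{D_\tau u}_\cU
      \Big(\nm{P_1}_1^2+\sum_{j=1}^{J-1}\nm{P_{j+1}-P_j}_1^2\Big)^{1/2}
      &&\text{(by \eqref{eq:trace})}\\
    &\leqslant\tau^{1/2}\nm u_\cU\nm g_\cH
      &&\text{(by \eqref{eq:stab-h}).}
  \end{align*}
  Taking the supremum over $\nm g_\cH\leqslant1$ finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
  Below, $C$ is a generic constant with the dependence stated in the theorem. Put
  $\xi:=\bar U-\bar u$. Since $\Uad$ is bounded in $L^2(\Omega;\cU)$,
  \eqref{eq:bounded} and Lemma~\ref{lem:conv} show that
  \begin{equation}\label{eq:res}
    \tnm{r(u)-r_{h,\tau}(u)}_\cH\leqslant C\eta,\qquad
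    \tnm{r_{h,\tau}(u)}_\cH\leqslant C\qquad\forall u\in\Uad .
  \end{equation}

  {\it Step 1. The discrete costs.} By Lemma~\ref{lem:delay}, the control
  $D_\tau\bar u$ competes in \eqref{eq:discrete} and its norm does not exceed
  that of $\bar u$. Hence
  \begin{equation}\label{eq:step1}
  \begin{aligned}
    \cJ_{h,\tau}(\bar U)-\cJ_{h,\tau}(\bar u)
    &\leqslant\cJ_{h,\tau}(D_\tau\bar u)-\cJ_{h,\tau}(\bar u)\\
    &\leqslant\tfrac12\big[r_{h,\tau}(D_\tau\bar u)+r_{h,\tau}(\bar u),\
      S_0^{h,\tau}\cR(D_\tau\bar u-\bar u)\big]
    \leqslant C\tau^{1/2},
  \end{aligned}
  \end{equation}
  where the last inequality uses \eqref{eq:res} and Lemma~\ref{lem:delay}.

  {\it Step 2. The exact costs.} Let $m:=(\bar u+\bar U)/2\in\Uad$. The control
  terms of $\cJ$ and $\cJ_{h,\tau}$ coincide, and $r$ and $r_{h,\tau}$ are
  affine. Factoring the differences of squares, we get
  \begin{equation}\label{eq:step2}
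  \begin{aligned}
    &\big(\cJ(\bar U)-\cJ(\bar u)\big)
     -\big(\cJ_{h,\tau}(\bar U)-\cJ_{h,\tau}(\bar u)\big)\\
    &\qquad=[r(m),S_0\cR\xi]-[r_{h,\tau}(m),S_0^{h,\tau}\cR\xi]\\
    &\qquad=[r(m)-r_{h,\tau}(m),S_0\cR\xi]
      +[r_{h,\tau}(m),(S_0-S_0^{h,\tau})\cR\xi]
    \leqslant C\eta\,\tnm\xi_\cU ,
  \end{aligned}
  \end{equation}
  by \eqref{eq:res}, \eqref{eq:bounded} and Lemma~\ref{lem:conv}.

  {\it Step 3. Convexity.} The function $\theta\mapsto\cJ(\bar u+\theta\xi)$ is a
  polynomial of degree at most two, and the coefficient of $\theta^2$ is at least
  $\frac\nu2\tnm\xi_\cU^2$. Its minimum over $[0,1]$ is attained at $0$, so the
  coefficient of $\theta$ is nonnegative. Evaluating at $\theta=1$ and adding
  \eqref{eq:step1} to \eqref{eq:step2}, we obtain
  \[
    \frac\nu2\tnm\xi_\cU^2\leqslant\cJ(\bar U)-\cJ(\bar u)
    \leqslant C\eta\,\tnm\xi_\cU+C\tau^{1/2}.
  \]
  As $\tau^{1/2}\leqslant\eta^2$, it follows that $\tnm\xi_\cU\leqslant C\eta$.
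  Finally, \eqref{eq:bounded} and Lemma~\ref{lem:conv} give
  \[
    \tnm{S_0\cR\bar u-S_0^{h,\tau}\cR\bar U}_\cH
    \leqslant\tnm{S_0\cR\xi}_\cH+\tnm{(S_0-S_0^{h,\tau})\cR\bar U}_\cH
    \leqslant C\eta ,
  \]
  and \eqref{eq:main} is proved.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Under assumption \eqref{eq:data}, the scheme of \cite{ZL} converges at the rate
$O(\tau^{1/4}+h^{1/2})$ in the norms of \eqref{eq:main}, for every normal
filtration with respect to which $W$ is a $Q$-Wiener process. By
Lemma~\ref{lem:conv}, the full state $S_0\cR\bar u+G$ is approximated at the same
rate in $L^2(\Omega;\cH)$.

The proof is short because each error is estimated only to the order that the
theorem requires. In particular, it does not recover the higher-order
intermediate estimates of \cite{ZL}, and we do not claim that the rate for the
control is sharp. The argument uses the additive structure of the noise: if the
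control entered the diffusion coefficient, the summation by parts in
Lemma~\ref{lem:delay} would not apply.

\end{document}
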